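\documentclass{article}

\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Implementing pre-commitment by price-dependent strong equilibria in linear control problems with higher-order moments}
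\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which outcomes a time-inconsistent decision maker can sustain when none of her selves may gain anything from a deviation.
The controlled equation is linear with deterministic coefficients, and a feedback may depend on the state and on the price of the risky asset.
We call a feedback a global strong equilibrium if, from every initial condition, no admissible adapted deviation that ends before the horizon is profitable.
Suppose that the objective is the mean minus a linear combination of central moments, the highest of which is even and has positive weight.
Consider a function of the terminal log-price that grows at most exponentially and is Lipschitz on some interval.
We prove that it is the outcome of a global strong equilibrium if and only if it is essentially bounded on at least one side.
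In particular, the pre-committed optimum is always such an outcome.
The Gaussian outcome of the classical Nash equilibrium control never is.
These results cover the mean-variance and mean-variance-skewness-kurtosis problems.
The feedback that implements the pre-committed optimum is twice continuously differentiable, but its Lipschitz constant necessarily blows up at the horizon.
For uniformly convex penalties we also prove a version with bounded controls.
With finite memory, public randomization and short localized deviations, every smooth price feedback that is bounded together with its derivatives is a strong equilibrium outcome, although under expected utility only optimal ones are.
\end{abstract}

\section{Introduction}

When an objective depends nonlinearly on the law of the terminal state, a plan that is optimal today need not be optimal tomorrow.
Since \citet{Strotz}, two responses have been distinguished.
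A pre-committed decision maker optimizes once and binds her future selves, as in the mean-variance solution of \citet{ZhouLi}.
A sophisticated one cannot bind them and looks for an equilibrium of the game among them, as in \citet{BC} and \citet{BKM}.
The second solution is usually regarded as the one that can be carried out, and the difference in value as the cost of lacking commitment.
See \citet{HeZhou} for a survey.

The usual equilibrium condition in continuous time says only that a deviation of length $\varepsilon$ earns at most $o(\varepsilon)$.
\citet{HuangZhou} introduced strong equilibria, for which a short deviation earns nothing, and studied them for Markov chains.
For diffusions, \citet{HeJiang} found that the equilibria of standard examples, including the mean-variance problem, are not strong once non-constant deviations are allowed.
The recent approximation results of \citet{Desmettre} and \citet{DWZ} also concern the weak notion.

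\citet{WangEtAl} derived a closed-loop Nash equilibrium control (CNEC) for objectives with higher-order moments.
\citet{Wang} asked whether a sophisticated person can implement this control exactly.
Allowing constant deviations only, that paper obtained a positive answer for the mean-variance problem with constant parameters, and showed that the answer can be negative when kurtosis is included.
It also formulated a more demanding notion, in which the length of the spike is uniform over the deviations, and observed that its expansions do not reach this notion.

We reverse the question and ask which outcomes can be implemented exactly.
We take the uniform notion to its limit: a self may use any admissible adapted control up to any stopping time before the horizon.
A feedback that resists all such deviations, from every initial condition, is called a global strong equilibrium strategy (GSES).
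As in the formulation of \citet{BC}, a feedback may depend on the price of the risky asset as well as on wealth.

Our contributions are the following.
\emph{On the theoretical side}, we characterize the path-independent outcomes of GSESs for the linear state equation, under mild growth and regularity conditions.
Every such outcome that is bounded on one side is implemented by an explicit $C^2$ feedback.
One feedback serves all objectives in which aversion to the top even moment dominates the other marginal weights up to a given constant (Theorem~\ref{thm:suff}).
For objectives that are linear in the central moments, no feedback that is locally Lipschitz in wealth implements an outcome that remains unbounded on both sides (Theorem~\ref{thm:nec}).
This necessity proof assumes no smoothness of the value function.
\emph{On the practical side}, for these linear objectives the pre-committed optimum is always the outcome of a GSES, whereas the outcome of the CNEC never is (Theorem~\ref{thm:main}).
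Thus the most demanding no-deviation requirement reverses the usual roles of the two solutions.

Our feedback hedges the target and invests any surplus or deficit in options that pay on a narrow range of terminal prices.
The marginal unit of wealth is then a claim on a single terminal price, and all selves agree on how to trade such a claim.
The construction uses the fact that no self controls the state through the horizon.
Its Lipschitz constant grows like $1/(T-t)$, so it lies outside the class of \citet{HeJiang}.
We show that a blow-up cannot be avoided.
We therefore give a second construction in which all controls are bounded (Theorem~\ref{thm:memory}).
It requires a uniformly convex penalty, finitely many memory states and public randomization, and it covers short localized deviations.
It implements the CNEC exactly and approaches the pre-committed value, although the same equilibrium notion yields only optimal controls under expected utility.

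Several ideas are borrowed.
Aligning the incentives of successors through the claims they inherit goes back to \citet{LucasStokey}.
Our comparison of option portfolios is of Neyman--Pearson type, as in \citet{FL}, and we use the local utilities of \citet{Machina}.
The effects of having no last mover, and of punishments that do not vanish in the tail of a game, are familiar from \citet{SS} and \citet{FudLev}.
Self-enforcing punishments appear in \citet{Abreu} and, for infinite-horizon self-control problems, in \citet{BRY}.
Poisson clocks before a deadline appear in \citet{KK}.
Unlike \citet{KMZ}, we do not alter the preferences of the later selves.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:revisit} recalls the two classical solutions.
Sections~\ref{sec:suff} and \ref{sec:nec} prove the sufficient and the necessary condition, which are combined in Section~\ref{sec:ex}.
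Section~\ref{sec:memory} treats bounded strategies with memory, and Section~\ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\F_t\}$, and write $\E_t=\E[\,\cdot\,|\F_t]$.
The linear model of \citet{WangEtAl} and \citet{Wang} is
\[
dX_t=(A_tX_t+B_tu_t+C_t)\,dt+(D_tu_t+F_t)\,dW_t,\qquad t\in[0,T].
\]
We assume that the coefficients are deterministic and continuous, with $D>0$ and $B\neq0$ on $[0,T]$.
Put $\theta=B/D$ and $e_t=\exp\int_t^TA_s\,ds$.
Take $e_tX_t+\int_t^Te_s(C_s-\theta_sF_s)\,ds$ as the new state, $e_t(D_tu_t+F_t)/\theta_t$ as the new control, and $\int_0^t\theta_s^2\,ds$ as the new time.
These substitutions are invertible and leave the terminal state unchanged.
With the same letters for the new objects, the equation becomes
\begin{equation}\label{eq:sde}
dX_s=u_s\,dY_s,\qquad dY_s=ds+dW_s .
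\end{equation}
In the old clock, $Y=\int\theta(\theta\,ds+dW)$.
In the Black--Scholes model this is an affine function of time and the log-price, so we refer to $Y$ as the price.
From now on we work with \eqref{eq:sde}, and $C$ denotes a constant that may change from line to line.

For an initial triplet $(t,x,y)\in[0,T)\times\R^2$, we start \eqref{eq:sde} from $(X_t,Y_t)=(x,y)$ and use the filtration of the increments of $W$ after $t$.
Let $Z_s:=e^{-Y_s+s/2}$ and $d\QQ:=(Z_T/Z_t)\,d\PP$.
Then $Y$ is a $\QQ$-Brownian motion.

Fix an even integer $n\ge2$.
For $\xi\in L^n$, let $z_1(\xi):=\E[\xi]$ and $z_j(\xi):=\E[(\xi-\E[\xi])^j]$ for $2\le j\le n$.
The self at $(t,x,y)$ evaluates the terminal state $\xi$ by
\[
J(t,x,y;\xi):=\Psi\big(t,x,z_1(\xi),\ldots,z_n(\xi)\big).
\]

\begin{assumption}\label{ass}
The function $\Psi(t,x,\cdot)$ belongs to $C^1(\R^n)$, and there is a constant $N$ such that $\Psi_{z_n}<0$ and $|\Psi_{z_j}|\le N|\Psi_{z_n}|$ everywhere, for all $j<n$.
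\end{assumption}

The main case is
\begin{equation}\label{eq:L}
J=\E[\xi]-\E\big[L(\xi-\E[\xi])\big],\qquad L(z)=\sum_{j=2}^n\kappa_jz^j,\quad\kappa_n>0,
\end{equation}
where the other $\kappa_j$ are arbitrary real constants.

\begin{definition}\label{def:adm}
A measurable function $u:[0,T)\times\R^2\to\R$ is an admissible feedback, written $u\in\mathcal U$, if it satisfies two conditions.
On every compact subset of its domain, it is bounded and uniformly Lipschitz in $x$.
From every initial triplet, the solution of $dX_s=u(s,X_s,Y_s)\,dY_s$ exists on $[t,T)$ and satisfies $\E[\sup_{s<T}|X_s|^n]<\infty$.
\end{definition}

The solution is pathwise unique.
By H\"older's inequality it is a uniformly integrable $\QQ$-martingale, so $X_T$ exists and $\E^{\QQ}[X_T]=x$.
In particular, doubling strategies are excluded.

A \emph{deviation} from $u$ at $(t,x,y)$ consists of a stopping time $\tau$ with values in $[t,T)$ and a progressively measurable process $\zeta$ with $\int_t^\tau\zeta_s^2\,ds<\infty$.
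Its state process $X'$ is driven by $\zeta$ until $\tau$ and by the feedback $u$ afterwards.
The deviation is admissible if $\E[\sup_{s\le\tau}|X'_s|^n+|X'_T|^n]<\infty$.

\begin{definition}\label{def:gses}
A feedback $u\in\mathcal U$ is a global strong equilibrium strategy (GSES) if
\[
J(t,x,y;X_T)\ge J(t,x,y;X'_T)
\]
for every initial triplet and every admissible deviation.
A feedback implements $\xi$ if its state process started from $(0,\E[Z_T\xi],0)$ satisfies $X_T=\xi$ a.s.
\end{definition}

The inequality is required off the equilibrium path as well, so every threat must be credible.
It contains the inequalities that define the strong equilibria of \citet{HeJiang} and \citet{Wang}, with the common bound $T-t$ on the length of the spike.

We close this section with notation for the objective \eqref{eq:L}.
Let $\vec p(z):=(z,\ldots,z^n)$, and write $J=\Phi(\E[\vec p(\xi)])$ with a polynomial $\Phi$.
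The gradient $\vec\lambda=\nabla\Phi(\E[\vec p(\xi)])$ defines the local utility $U(z):=\langle\vec\lambda,\vec p(z)\rangle$, and differentiation gives
\begin{equation}\label{eq:U}
U'(z)=1+\E\big[L'(\xi-\E[\xi])\big]-L'(z-\E[\xi]).
\end{equation}
We denote divided differences by $\vec p\,[a,b]:=\int_0^1\vec p\,'(a+\vartheta(b-a))\,d\vartheta$.
The first coordinate of $\vec p\,[a,b]$ is $1$.
With $C_0:=\int_\R(L'')^-<\infty$, it follows from \eqref{eq:U} that
\begin{equation}\label{eq:concave}
\langle\vec\lambda,\vec p\,[a',b']\rangle\le\langle\vec\lambda,\vec p\,[a,b]\rangle+C_0\qquad\text{whenever }a\le a',\ b\le b'.
\end{equation}

\section{CNEC and pre-committed control revisited}\label{sec:revisit}

In this section the objective is \eqref{eq:L} and the initial triplet is $(0,x_0,0)$.

\begin{example}\label{ex:cnec}
Suppose that $\E[L''(\sqrt v\,\mathcal N)]>0$ for all $v\ge0$, where $\mathcal N$ is standard normal.
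In the present variables, the CNEC of \citet{WangEtAl} is the deterministic function given by
\[
\tilde u_t=\frac1{\E[L''(\sqrt{v_t}\,\mathcal N)]},\qquad v_t=\int_t^T\tilde u_s^2\,ds .
\]
It is positive, bounded and continuous.
Given $\F_s$ with $s<T$, its terminal state has a nondegenerate normal law.
\end{example}

The pre-committed problem is solved by the standard martingale method of \citet{CoxHuang}.
We record the properties of its solution that we need.
Call a Borel function $g:\R\to\R$ \emph{regular} if $|g(y)|\le Ce^{C|y|}$ for some $C$ and $g$ is Lipschitz on some nonempty open interval.

\begin{lemma}\label{lem:pre}
Among all $\xi\in L^n$ with $\E[Z_T\xi]=x_0$, the objective \eqref{eq:L} has a unique maximizer.
It equals $g^*(Y_T)$, where $g^*$ is regular, nondecreasing, bounded above and unbounded below.
\end{lemma}

\begin{proof}
Let $\chi=\xi-\E[\xi]$.
The constraint gives $\E[\xi]=x_0-\E[Z_T\chi]$, so $J=x_0-\E[L(\chi)-(\ell-Z_T)\chi]$ for every $\ell\in\R$.
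Let $\iota(a)$ be the smallest minimizer of $L(z)-az$.
The function $\iota$ is nondecreasing, and the minimizer is unique except for countably many $a$.
Since $L'(\iota(a))=a$, we have $|\iota(a)|\le C(1+|a|)$ and $\iota(\pm\infty)=\pm\infty$, and $\iota$ is smooth for large $|a|$.

As $Z_T$ has no atoms, $\ell\mapsto\E[\iota(\ell-Z_T)]$ is continuous and has a zero.
For this $\ell$, the variable $\chi=\iota(\ell-Z_T)$ is centered and is the a.s.\ unique pointwise minimizer.
Hence $g^*(y)$ is a constant plus $\iota(\ell-e^{-y+T/2})$, which has the stated properties.
\end{proof}

\section{Sufficient condition for GSES outcomes}\label{sec:suff}

Let $g\le0$ be regular.
Choose $y_0\in\R$, $\delta_0\in(0,\frac14]$ and $K\ge1$ such that $g$ is $K$-Lipschitz and $|g|\le K$ on $[y_0-\delta_0,y_0+\delta_0]$.
The parameters $M\ge2K$ and $\delta\in(0,\delta_0]$ will be fixed in Lemma~\ref{lem:cone}.
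For $a,c\in(-1,1)$, define
\[
h(a):=\frac M{(1-|a|)^2},\qquad
g_c(y_0+\delta a):=g(y_0+\delta a)+h(a)\big(1_{\{a\le c\}}-1_{\{a\le0\}}\big),
\]
and let $g_c:=g$ outside $(y_0-\delta,y_0+\delta)$.
Thus $g_c$ adds $h$ on $(0,c]$ if $c>0$, and subtracts $h$ on $(c,0]$ if $c<0$.
With $\varphi_v$ the centered normal density of variance $v$, the price of $g_c(Y_T)$ is
\begin{equation}\label{eq:f}
f(t,y,c):=\int_\R g(w)\varphi_{T-t}(w-y)\,dw+\delta\int_0^ch(a)\varphi_{T-t}(y_0+\delta a-y)\,da .
\end{equation}
We have $f_c>0$, and $h$ is not integrable at either endpoint.
So the equation $f(t,y,c)=x$ has a unique solution $c=c(t,x,y)$ for every triplet.
Our feedback is
\begin{equation}\label{eq:u}
u(t,x,y):=f_y\big(t,y,c(t,x,y)\big).
\end{equation}

\begin{lemma}\label{lem:flow}
The feedback \eqref{eq:u} belongs to $\mathcal U\cap C^2([0,T)\times\R^2)$ and implements $g(Y_T)$.
From any initial triplet, with $c=c(t,x,y)$, the following properties hold.
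\begin{itemize}
\item[(i)] The terminal state is $X_T=g_c(Y_T)$.
\item[(ii)] Every admissible deviation has $X_T'=g_{c'}(Y_T)$ for some random $c'\in(-1,1)$, and $\E[Z_T(X_T'-X_T)]=0$.
\item[(iii)] Every bounded $\zeta$ with $\tau=t+\varepsilon$ and $\varepsilon<(T-t)/(2n+1)$ is an admissible deviation.
\end{itemize}
\end{lemma}

\begin{proof}
The function $f$ and all its derivatives in $(t,y)$ are $C^1$ in $(t,y,c)$.
Hence $c(\cdot)$ and $u$ are $C^1$, and
\begin{equation}\label{eq:ux}
u_x=\frac{f_{yc}}{f_c}=\frac{y_0+\delta c-y}{T-t},\qquad u_y=f_{yy}-u_xf_y,\qquad u_t=f_{ty}-u_xf_t .
\end{equation}
These functions are again $C^1$.
Since $f_t+\frac12f_{yy}=0$, It\^o's rule shows that $X_s=f(s,Y_s,c)$ solves the closed-loop equation.
The bound $|X_s|\le Ce^{C|Y_s|}+h(c)$ gives admissibility, and martingale convergence gives (i).
Taking $c=0$ shows that $u$ implements $g(Y_T)$.

After a deviation, uniqueness gives $X'_s=f(s,Y_s,c')$ for $s\ge\tau$, where $c'=c(\tau,X'_\tau,Y_\tau)$.
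Hence $X'_T=g_{c'}(Y_T)$ and $\E^{\QQ}[X_T']=\E^{\QQ}[X'_\tau]=x$, which proves (ii).

For (iii), formula \eqref{eq:f} yields
\[
\frac1{1-|c'|}\le1+\frac{|X'_\tau-f(\tau,Y_\tau,0)|}{\delta M\,\varphi_{T-\tau}(|Y_\tau-y_0|+1)} .
\]
The numerator has moments of all orders.
The reciprocal of the denominator has a moment of some order greater than $2n$, because $Y_\tau$ is normal with variance $\varepsilon$ and $2n\varepsilon<T-\tau$.
Therefore $h(c')\in L^n$, and $|X_T'|\le|g(Y_T)|+h(c')$.
\end{proof}

The next lemma is the main estimate.
It says that a deviation raises the top moment by much more than it changes the others.

\begin{lemma}\label{lem:cone}
Given $N$, the parameters $M$ and $\delta$ can be chosen so that the following holds for every initial $(t,y)$.
Let $c\in(-1,1)$ be constant and $c'\in(-1,1)$ be random, and put $\xi=g_c(Y_T)$ and $\xi'=g_{c'}(Y_T)$.
If $\xi'\in L^n$, $\E[Z_T(\xi'-\xi)]=0$ and $\PP(\xi'\ne\xi)>0$, then
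\begin{equation}\label{eq:cone}
z_n(\xi')-z_n(\xi)>N\sum_{j=1}^{n-1}|z_j(\xi')-z_j(\xi)| .
\end{equation}
\end{lemma}

\begin{proof}
Let $|\pi_j|\le N$ for $1\le j<n$, and let $P(z)=z^n+\sum_{j=2}^{n-1}\pi_jz^j$.
Write $m=\E[\xi]$, $m'=\E[\xi']$ and $\mu=m'-m$.
It suffices to show that
\[
\Sigma:=\pi_1\mu+\E[P(\xi'-m')]-\E[P(\xi-m)]>0 .
\]
In this proof, $C$ and the positive constants $k_0,k$ depend only on $(n,N)$.

\emph{Step 1: chord slopes.}
Put $G(a)=g(y_0+\delta a)$.
Let $H(a)=h(a)$ for $a>0$ and $H(a)=-h(a)$ for $a\le0$, and define
\[
\Lambda_r(a):=\int_0^1P'\big(G(a)+\vartheta H(a)-r\big)\,d\vartheta,\qquad r\in\R .
\]
We claim that, if $M$ is large, then for $-1<b<a<1$,
\begin{equation}\label{eq:mono}
\Lambda_r(a)-\Lambda_r(b)\ge k(a-b)\,\bar h\,(\bar h+|r|)^{n-2},\qquad\bar h:=\max\{h(a),h(b)\}.
\end{equation}
First, $\Delta:=H(a)-H(b)\ge\frac12(a-b)\bar h$.
Indeed, if $b>0$, then $\Delta\ge h(a)(1-\frac{1-a}{1-b})\ge h(a)(a-b)$.
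The case $a\le0$ is symmetric, and in the remaining case $\Delta\ge\bar h$.
It follows that $|G(a)-G(b)|\le2K\Delta/M$.

Let $R=\bar h+|r|\ge M$, and let $\alpha_\vartheta$ and $\beta_\vartheta$ be the arguments of $P'$ in $\Lambda_r(a)$ and $\Lambda_r(b)$.
Both have modulus at most $2R$.
Denote by $S$ and $S_0$ the divided differences of $P'$ and of $nz^{n-1}$.
Then
\[
\Lambda_r(a)-\Lambda_r(b)=\int_0^1\big(G(a)-G(b)+\vartheta\Delta\big)S(\alpha_\vartheta,\beta_\vartheta)\,d\vartheta,
\]
and at these points $|S|\le CR^{n-2}$ and $|S-S_0|\le CR^{n-2}/M$.
Since $n$ is even, $S_0(\alpha,\beta)$ is at least a positive multiple of $\max\{|\alpha|,|\beta|\}^{n-2}$.
One of $\alpha_\vartheta,\beta_\vartheta$ has the form $s_0+\vartheta s_1$ with $|s_0|+|s_1|\ge R-K\ge R/2$.
By homogeneity and compactness, $\int_0^1\vartheta|s_0+\vartheta s_1|^{n-2}d\vartheta$ is at least a positive multiple of $(|s_0|+|s_1|)^{n-2}$.
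Thus $\int_0^1\vartheta S_0\,d\vartheta\ge k_0R^{n-2}$, and
\[
\Lambda_r(a)-\Lambda_r(b)\ge\Delta R^{n-2}(k_0-CK/M).
\]
Fixing $M$ large, independently of $\delta$, gives \eqref{eq:mono} with $k=k_0/4$.

\emph{Step 2: the change of the mean.}
Let $\eta=(Y_T-y_0)/\delta$ and $d=\xi'-\xi$.
On $\{d\ne0\}$ we have
\[
|\eta|<1,\qquad|d|=h(\eta),\qquad d\,(\eta-c)\ge0,\qquad\{\xi,\xi'\}=\{G(\eta),G(\eta)+H(\eta)\}.
\]
Put $w=d\,(\eta-c)$ and $\bar w=\E[w]$.
Since $\eta$ has no atoms, $\bar w>0$.
The budget constraint reads $\E[d\,e^{-\delta(\eta-c)}]=0$, so $\mu=\E[d\,(1-e^{-\delta(\eta-c)})]$.
As $\delta|\eta-c|\le\frac12$ on $\{d\neq0\}$, we obtain
\begin{equation}\label{eq:mu}
0\le\mu\le2\delta\bar w\le\bar w/2 .
\end{equation}

\emph{Step 3: the change of the penalty.}
Let $\phi(z)=z(z+|m'|)^{n-2}$ for $z\ge0$, and
\[
\mathcal E:=\E\big[w\,\phi(\max\{h(\eta),h(c)\});\,d\ne0\big]>0 .
\]
By \eqref{eq:mono},
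\begin{equation}\label{eq:first}
\E[P(\xi'-m')-P(\xi-m')]=\E[d\,\Lambda_{m'}(\eta)]\ge k\mathcal E+\mu\Lambda_{m'}(c).
\end{equation}
In particular, $\mathcal E$ is finite.
Because $g\le0$, we have $\xi\le h(c)$.
Moreover, $P'(z)\le P'(z')+C$ whenever $z\le z'$.
Since $\mu\ge0$, it follows that
\begin{equation}\label{eq:second}
\E[P(\xi-m')-P(\xi-m)]=-\int_m^{m'}\E[P'(\xi-r)]\,dr\ge-\mu\big(P'(h(c)-m)+C\big).
\end{equation}
The points $h(c)-m$ and $G(c)+\vartheta H(c)-m'$ are at most $3(h(c)+\mu)$ apart, and both have modulus at most $2(h(c)+\mu+|m'|)$.
Hence $|P'(h(c)-m)-\Lambda_{m'}(c)|\le C\phi(h(c)+\mu)$.
Adding \eqref{eq:first} and \eqref{eq:second}, and using $\phi(h(c))\ge1$, gives
\[
\Sigma\ge k\mathcal E-C\mu\,\phi(h(c)+\mu).
\]
Clearly $\mathcal E\ge\bar w\,\phi(h(c))$.
Since $w\le2h(\eta)$ on $\{d\ne0\}$, Jensen's inequality also gives $\mathcal E\ge\E[w\phi(w/2)]\ge\bar w\,\phi(\bar w/2)$.
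By \eqref{eq:mu} and $\phi(2z)\le2^{n-1}\phi(z)$,
\[
\mu\,\phi(h(c)+\mu)\le2^n\delta\,\bar w\max\{\phi(h(c)),\phi(\bar w/2)\}\le2^n\delta\,\mathcal E .
\]
Therefore $\Sigma\ge(k-C\delta)\mathcal E$, which is positive for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $g$ be regular and bounded above or below, and fix $N$.
Then there is a feedback $u\in\mathcal U\cap C^2([0,T)\times\R^2)$ that implements $g(Y_T)$ and is a GSES for every objective satisfying Assumption~\ref{ass} with the constant $N$.
Every admissible deviation that changes the state process is strictly worse.
All bounded deviations of deterministic length less than $(T-t)/(2n+1)$ are admissible.
\end{theorem}

\begin{proof}
Translations of the state and the reflection $(X,u)\mapsto(-X,-u)$ preserve \eqref{eq:sde}.
Since $n$ is even, they also preserve Assumption~\ref{ass}.
So we may assume $g\le0$ and take \eqref{eq:u}, with $M$ and $\delta$ from Lemma~\ref{lem:cone}.

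Consider an admissible deviation.
If $X'_T=X_T$, then $X'=X$, as both are $\QQ$-martingales.
Otherwise Lemma~\ref{lem:flow} allows us to apply \eqref{eq:cone}.
Write $\Delta_j=z_j(X'_T)-z_j(X_T)$.
By the mean value theorem, with all derivatives taken at one intermediate point,
\[
J(t,x,y;X'_T)-J(t,x,y;X_T)=\sum_{j=1}^n\Psi_{z_j}\Delta_j\le-|\Psi_{z_n}|\Big(\Delta_n-N\sum_{j<n}|\Delta_j|\Big)<0 .
\]
The last assertion is Lemma~\ref{lem:flow}(iii).
\end{proof}

\begin{remark}
A constant spike in the original variables is a bounded deviation for \eqref{eq:sde}.
Hence all constant spikes are admissible up to a common length, and the feedback satisfies the uniform inequality proposed by \citet{Wang}.
\end{remark}

\section{Necessary condition for GSES outcomes}\label{sec:nec}

In this section the objective is \eqref{eq:L} and $u$ is an arbitrary GSES.
We show that the main feature of \eqref{eq:u} is forced: the marginal unit of wealth must be a claim on a single terminal price.
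This turns out to be incompatible with two unbounded tails.

The difference of two state processes with the same initial $(t,y)$ solves a linear equation, whose coefficient is a difference quotient of $u$ in $x$.
So the state at any time before $T$ is strictly increasing in the initial state, and the terminal state is nondecreasing in it.

\begin{lemma}\label{lem:lagr}
Fix $(t,y)$ and $x_1<x<x_2$.
Let $\xi_1\le\xi\le\xi_2$ be the corresponding terminal states, and let $\vec\lambda=\nabla\Phi(\E[\vec p(\xi)])$.
Then
\[
\esssup_{\{\xi_2>\xi\}}\frac{\langle\vec\lambda,\vec p\,[\xi,\xi_2]\rangle}{Z_T}\le\essinf_{\{\xi_1<\xi\}}\frac{\langle\vec\lambda,\vec p\,[\xi_1,\xi]\rangle}{Z_T},
\]
and both sides are finite.
\end{lemma}

\begin{proof}
For $i=1,2$, put
\[
\alpha_i(A)=\E[1_AZ_T|\xi_i-\xi|],\qquad\beta_i(A)=\E[1_A\langle\vec\lambda,\vec p(\xi_i)-\vec p(\xi)\rangle].
\]
Fix $\tau\in(t,T)$ and $A_1,A_2\in\F_\tau$.
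For small $\epsilon>0$, the functions $\psi_1=\epsilon\alpha_2(A_2)1_{A_1}$ and $\psi_2=\epsilon\alpha_1(A_1)1_{A_2}$ satisfy $\psi_1+\psi_2\le1$.

We use the theorem of \citet{DWW}: given finitely many finite atomless measures, a finite measurable partition of unity can be replaced by a partition into sets without changing any of the integrals.
Since $\F_\tau$ is atomless, there are disjoint $B_1,B_2\in\F_\tau$ with $\E[1_{B_i}V]=\E[\psi_iV]$ for $V=Z_T(\xi_i-\xi)$ and for $V=\vec p(\xi_i)-\vec p(\xi)$.

The claim $\xi'=\xi+\sum_i1_{B_i}(\xi_i-\xi)$ then has price $x$.
Its price process lies between the state processes started from $x_1$ and $x_2$, and it follows $u$ after $\tau$.
By martingale representation, it arises from an admissible deviation.
Its moment vector is affine in $\epsilon$, so differentiating the equilibrium inequality at $\epsilon=0$ gives
\[
\alpha_2(A_2)\beta_1(A_1)+\alpha_1(A_1)\beta_2(A_2)\le0 .
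\]
As $\tau<T$ is arbitrary, this extends by approximation to all $A_1,A_2\in\F_T$.
Thus $\beta_2(A_2)/\alpha_2(A_2)\le-\beta_1(A_1)/\alpha_1(A_1)$ whenever the denominators are positive, which gives the stated inequality.
Both events have positive probability because the three prices differ, so both sides are finite.
\end{proof}

Fix $x_0$, and let $\mathbb D$ be the set of points $q$ for which $q-x_0$ is a dyadic rational.
For $q\in\mathbb D$, let $X^q$ be the state process from $(0,q,0)$, and put
\[
\xi^q:=X^q_T,\qquad\vec\lambda^q_t:=\nabla\Phi(\E_t[\vec p(\xi^q)]).
\]
Almost surely $q\mapsto\xi^q$ is nondecreasing, and we write $\xi^{x-}$ and $\xi^{x+}$ for its one-sided limits at a real $x$.
Since $\E^{\QQ}[\xi^q]=q$, we have $\xi^{q\pm}=\xi^q$ a.s.\ for every $q\in\mathbb D$.
On $(x_0-1,x_0+1]\times\Omega$, define
\[
\nu(dx,d\omega):=d_x\xi^{x+}(\omega)\,\QQ(d\omega),\qquad
\vec r(x):=\frac{\vec p\,[\xi^{x-},\xi^{x+}]}{Z_T},\qquad\G_t:=\mathcal B\otimes\F_t,
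\]
where $\mathcal B$ is the Borel $\sigma$-field.
The measure $\nu$ records where each additional unit of initial wealth is spent.
Note that $r_1(x)=1/Z_T$.

\begin{lemma}\label{lem:equiv}
For $t<T$, the measures $\nu$ and $dx\otimes d\PP$ have the same null sets in $\G_t$.
\end{lemma}

\begin{proof}
For $A\in\F_t$ we have $\nu((q,q']\times A)=\E^{\QQ}[1_A(X^{q'}_t-X^q_t)]$.
Let $\sigma_k$ be the minimum of $t$ and the first time at which $|X^{x_0-1}|+|X^{x_0+1}|+|Y|\ge k$.
For $x$ in a dyadic cell $(q,q']$ of length $2^{-j}$, let $D_j(x)=2^j(X^{q'}_{\sigma_k}-X^q_{\sigma_k})$.
This is the stochastic exponential of an integral against $Y$ whose integrand is bounded uniformly in $(j,x)$.
Hence $\E^{\QQ}[D_j(x)^2+D_j(x)^{-2}]$ is bounded uniformly in $(j,x)$.

The sequence $(D_j)_j$ is a dyadic martingale under $dx\otimes d\QQ$.
It therefore converges a.e.\ and in $L^2$, and its limit is positive a.e.\ by Fatou's lemma.
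This limit is a density of $\nu$ on the $\G_t$-measurable subsets of $\{\sigma_k=t\}$.
These events increase to an event of probability one.
\end{proof}

\begin{lemma}\label{lem:arrow}
Suppose that, for every $s<T$, the conditional law of $\xi^{x_0}$ given $\F_s$ a.s.\ has infinite support.
Then there are $s<T$, an open interval $O\ni x_0$, an event $\Gamma\in\F_s$ of positive probability and a $\G_s$-measurable map $\vec\varrho$ such that $\vec r=\vec\varrho$ $\nu$-a.e.\ on $O\times\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: each self determines one linear function of $\vec r$.}
Fix $t<T$.
Given $\F_t$, the processes $X^q$ are the state processes from $(t,X^q_t,Y_t)$.
Apply Lemma~\ref{lem:lagr} conditionally with $\xi=\xi^q$ and $\xi_2=\xi^{q'}$, and let $\ell^q_t$ be the supremum over $q'>q$ of its left-hand side.
Then $\ell^q_t$ is finite and $\F_t$-measurable.
Almost surely, for all $q<q'$ in $\mathbb D$ with $\xi^q<\xi^{q'}$,
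\begin{equation}\label{eq:mult}
\langle\vec\lambda^q_t,\vec p\,[\xi^q,\xi^{q'}]\rangle\le\ell^q_tZ_T,\qquad
\langle\vec\lambda^{q'}_t,\vec p\,[\xi^q,\xi^{q'}]\rangle\ge\ell^{q'}_tZ_T .
\end{equation}
Each coordinate of $q\mapsto\E_t[\vec p(\xi^q)]$ is a difference of two monotone functions.
So $\vec\lambda_t(x):=\lim_{q\to x}\vec\lambda^q_t$ exists for all but countably many $x$.
If $x$ is such a point and lies in the support of $d_x\xi^{x+}$, then $\xi^q<\xi^{q'}$ for all $q<x<q'$, and \eqref{eq:mult} yields
\[
\limsup_{q'\downarrow x}\ell^{q'}_t\le\langle\vec\lambda_t(x),\vec r(x)\rangle\le\liminf_{q\uparrow x}\ell^q_t=:\ell_t(x).
\]
The left side is strictly smaller than the right side for at most countably many real $x$.
Indeed, at such an $x$ there are rationals $a<x<b$ and $c$ with $\ell^q_t>c$ on $(a,x)\cap\mathbb D$ and $\ell^q_t<c$ on $(x,b)\cap\mathbb D$, and $(a,b,c)$ determines $x$.
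The two exceptional sets belong to $\G_t$ and have countable sections, so they are $\nu$-null by Lemma~\ref{lem:equiv}.
Thus
\begin{equation}\label{eq:lin}
\langle\vec\lambda_t(x),\vec r(x)\rangle=\ell_t(x)\qquad\nu\text{-a.e.},
\end{equation}
where $\vec\lambda_t(\cdot)$ and $\ell_t(\cdot)$ are $\G_t$-measurable.

\emph{Step 2: the selves span all directions.}
Write $\xi=\xi^{x_0}$ and $m_t=\E_t[\xi]$.
By \eqref{eq:U}, we may identify $\vec\lambda^{x_0}_t$ with the polynomial
\[
U_t'(z)=1+\E_t[L'(\xi-m_t)]-L'(z-m_t)
\]
in the space $\mathcal P_{n-1}$ of polynomials of degree at most $n-1$.
It is continuous in $t\in[0,T]$.
Since $\xi$ is not constant, there is $s_0<T$ with $\PP(m_{s_0}\ne m_0)>0$.
On this event $\{m_t:t\le s_0\}$ contains an interval, so the polynomials $U_t''=-L''(\cdot-m_t)$ with $t\le s_0$ span $\mathcal P_{n-2}$.

On this event, the span of $\{U'_t:t\le s_0\}$ is therefore either $\mathcal P_{n-1}$ or the kernel of an $\F_{s_0}$-measurable linear functional $\alpha$ with $\alpha(1)=1$.
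In the latter case, $\alpha(U_T')=\alpha(1-L'(\cdot-\xi))$ is a polynomial in $\xi$ of exact degree $n-1$.
By hypothesis, it is nonzero with positive conditional probability.
Hence $\{U'_t:t\le T\}$ spans $\mathcal P_{n-1}$ with positive probability.
By continuity, there are deterministic rational times $t_1,\ldots,t_n<T$ such that $\det(\vec\lambda^{x_0}_{t_1},\ldots,\vec\lambda^{x_0}_{t_n})\ne0$ with positive probability.

\emph{Step 3: conclusion.}
Let $s=\max_it_i$.
By dominated convergence, $\vec\lambda^q_{t_i}\to\vec\lambda^{x_0}_{t_i}$ a.s.\ as $q\to x_0$.
So, for a small $\epsilon\in(0,1)$ and $O=(x_0-\epsilon,x_0+\epsilon)$, the event
\[
\Gamma=\big\{|\det(\vec\lambda^q_{t_1},\ldots,\vec\lambda^q_{t_n})|\ge\epsilon\text{ for all }q\in\mathbb D\cap O\big\}\in\F_s
\]
has positive probability.
Let $\vec\varrho$ be the solution of the $n$ equations \eqref{eq:lin} with $t=t_1,\ldots,t_n$, and let it be zero where this system is undefined or singular.
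\end{proof}

\begin{theorem}\label{thm:nec}
Let the objective be \eqref{eq:L}, and let $\xi\in L^n$ be $\F_T$-measurable.
Suppose that, for every $s<T$, the conditional law of $\xi$ given $\F_s$ is a.s.\ unbounded both above and below.
Then no GSES implements $\xi$.
\end{theorem}

\begin{proof}
Suppose that $\xi=\xi^{x_0}$ for a GSES, and take $s,O,\Gamma,\vec\varrho$ from Lemma~\ref{lem:arrow}.
Fix $t\in[s,T)$.
Let $x>x_0$ lie in the support of $d_x\xi^{x+}$.
In \eqref{eq:mult}, take $q=x_0$ and let $q'\downarrow x$.
This gives $\langle\vec\lambda^{x_0}_t,\vec p\,[\xi,\xi^{x+}]\rangle\le\ell^{x_0}_tZ_T$.
Since $\xi\le\xi^{x-}$, inequality \eqref{eq:concave} yields $\langle\vec\lambda^{x_0}_t,\vec r(x)\rangle\le\ell^{x_0}_t+C_0r_1(x)$.
The case $x<x_0$ is symmetric.
Hence, $\nu$-a.e.\ on $O\times\Gamma$,
\[
\operatorname{sgn}(x-x_0)\big(\langle\vec\lambda^{x_0}_t,\vec\varrho(x)\rangle-\ell^{x_0}_t\big)\le C_0\varrho_1(x).
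\]
This statement is $\G_t$-measurable, so by Lemma~\ref{lem:equiv} it also holds $dx\otimes d\PP$-a.e.\ on $O\times\Gamma$.
Consequently, for almost every pair $x_1<x_0<x_2$ in $O$, we have a.s.\ on $\Gamma$
\[
\langle\vec\lambda^{x_0}_t,\vec\varrho(x_2)-\vec\varrho(x_1)\rangle\le C_0\big(\varrho_1(x_1)+\varrho_1(x_2)\big)\qquad\text{for all rational }t\in[s,T).
\]
Let $t\uparrow T$.
Then $\vec\lambda^{x_0}_t\to\nabla\Phi(\vec p(\xi))$.
By \eqref{eq:U}, the first coordinate of this vector is $1-L'(-\xi)$, and the others are polynomials in $\xi$ of degree at most $n-2$.
So the left-hand side becomes a polynomial in $\xi$ of degree at most $n-1$ with $\F_s$-measurable coefficients.
Its coefficient of $\xi^{n-1}$ is $n\kappa_n(\varrho_1(x_2)-\varrho_1(x_1))$.
The polynomial is bounded above on the conditional support of $\xi$, which is unbounded in both directions.
Since $n-1$ is odd, this coefficient vanishes.

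It follows that $\varrho_1$ agrees a.e.\ on $O\times\Gamma$ with an $\F_s$-measurable variable $\bar\varrho$ that does not depend on $x$.
By Lemmas~\ref{lem:equiv} and \ref{lem:arrow}, $1/Z_T=\bar\varrho$ holds $\nu$-a.e.\ on $O\times\Gamma$.
But $\QQ(1/Z_T=\bar\varrho)=0$, because the conditional law of $Z_T$ given $\F_s$ has no atoms.
Hence $\nu(O\times\Gamma)=0$, which contradicts Lemma~\ref{lem:equiv}.
\end{proof}

\begin{remark}[the blow-up at the horizon is necessary]\label{rem:blow}
Suppose that a GSES is uniformly Lipschitz in $x$ on $[0,T)\times[-k,k]^2$ for every $k$.
Then the proof of Lemma~\ref{lem:equiv} also works for $t=T$.
The set $\{1/Z_T=\varrho_1(x)\}$ is $dx\otimes d\PP$-null for any $\G_s$-measurable $\varrho_1$ with $s<T$, so the conclusion of Lemma~\ref{lem:arrow} cannot hold.
Thus, for the objective \eqref{eq:L}, such a GSES cannot implement an outcome whose conditional laws all have infinite support.
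This applies to $g^*(Y_T)$.
\end{remark}

\section{\texorpdfstring{Example~\ref{ex:cnec}}{Example 3.1} continued}\label{sec:ex}

We now combine the two conditions.

\begin{theorem}\label{thm:main}
Let the objective be \eqref{eq:L}, with $n$ even and $\kappa_n>0$.
\begin{itemize}
\item[(i)] For a regular function $g$, some GSES implements $g(Y_T)$ if and only if $g$ is essentially bounded above or essentially bounded below.
\item[(ii)] For every $x_0$, the pre-committed optimum is implemented by a GSES of class $C^2$ on $[0,T)\times\R^2$.
\item[(iii)] No GSES implements the terminal state of the CNEC in Example~\ref{ex:cnec}.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency in (i) is Theorem~\ref{thm:suff}, after changing $g$ on a null set.
Given $\F_s$ with $s<T$, the law of $Y_T$ is equivalent to Lebesgue measure, so necessity follows from Theorem~\ref{thm:nec}.
Part (ii) follows from Lemma~\ref{lem:pre} and Theorem~\ref{thm:suff}.
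Part (iii) follows from Example~\ref{ex:cnec} and Theorem~\ref{thm:nec}.
\end{proof}

For the mean-variance problem, $L(z)=\frac\gamma2z^2$ with $\gamma>0$.
The pre-committed terminal state is $x_0+(e^T-Z_T)/\gamma$, with value $x_0+(e^T-1)/(2\gamma)$.
It is bounded above, so it can be sustained without commitment.
The CNEC produces $x_0+Y_T/\gamma$, with the smaller value $x_0+T/(2\gamma)$, and it cannot be sustained by a GSES.
This is consistent with the positive result of \citet{Wang}, which concerns short constant deviations.

For the mean-variance-skewness-kurtosis problem, $L(z)=\frac\gamma2z^2-\frac\rho6z^3+\frac\kappa{24}z^4$ with $\gamma,\kappa>0$.
Theorem~\ref{thm:main} applies for every $\rho$, including those for which $L$ is not convex.

\section{Bounded strong equilibria with finite memory}\label{sec:memory}

Under \eqref{eq:u}, the stake needed to absorb a given surplus is unbounded as $t\uparrow T$.
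We now show that bounded controls suffice if the strategy has memory and deviations are local.
Throughout this section, the objective is \eqref{eq:L} with $L''\ge\gamma_0>0$.
This covers the mean-variance problem, and the mean-variance-skewness-kurtosis problem with $\rho^2<2\gamma\kappa$.

Let $\mathcal S$ be the set of functions $b(t,y)$ on $[0,T]\times\R$ that are bounded and continuous together with all their derivatives in $y$.
A \emph{finite-memory strategy} has a finite set of regimes, including an initial regime $0$, and prescribes a control $b^i\in\mathcal S$ in regime $i$.
The current regime $I$ changes in two ways.
\begin{itemize}
\item It jumps spontaneously from $i$ to $j$ at a bounded continuous rate $r_{ij}(t)\ge0$.
\item While the control in use differs from $b^i(t,Y_t)$, it also jumps from $i$ to a designated regime $i^*$, at a rate $a(t)$ that is locally bounded on $[0,T)$.
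\end{itemize}
The jumps are generated by Poisson processes that are independent of each other and of $W$, and that all selves observe.
Deviations are predictable in the enlarged filtration, and they may continue after a change of regime.

\begin{definition}\label{def:local}
A finite-memory strategy is a local strong equilibrium if there is a nonincreasing function $\epsilon(t)\in(0,T-t)$ with the following property.
From any $(t,x,y,i)$, no deviation with $\tau\le t+\epsilon(t)$ and $\sup_{s\le\tau}|X'_s-x|\le\epsilon(t)$ increases $J$.
\end{definition}

Localization in the state is used for stopping problems by \citet{CL}.
Here $\epsilon(t)$ is uniform over states, regimes and deviations, and $\zeta$ need not be bounded.

Let $\vec m^i(t,x,y)$ be $\E[\vec p(X_T)]$ when the strategy is followed from $(t,x,y,i)$.
Let $\mathcal R(i)$ be the set of regimes that can be reached from $i$ by spontaneous jumps, including $i$ itself.

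\begin{lemma}\label{lem:verif}
Suppose that there is a positive continuous function $c$ on $[0,T)$ such that
\begin{equation}\label{eq:cycle}
\big\langle\nabla\Phi(\vec m^i(t,0,y)),\,(\vec m^{j^*}-\vec m^j)(t,0,y')\big\rangle\le-c(t)
\end{equation}
for all $t,y,y',i$ and all $j\in\mathcal R(i)$.
Then $a(\cdot)$ can be chosen so that the strategy is a local strong equilibrium.
\end{lemma}

\begin{proof}
We may take $c$ nonincreasing and, by translation invariance, $x=0$.
The functions $\vec m^j$ do not depend on $a$.
They are classical solutions of the Kolmogorov backward system.
For $|x|\le1$ they are bounded, together with their time derivatives and their first two spatial derivatives, as one sees by differentiating under the expectation and using that system.

Let $\vec\lambda=\nabla\Phi(\vec m^i(t,0,y))$, $d_s=\zeta_s-b^{I_{s-}}(s,Y_s)$ and $\chi_s=1_{\{d_s\ne0\}}$.
Take $\epsilon\le\min\{1,(T-t)/2\}$.
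It\^o's rule for $|X'|^2$, with localization, gives $\epsilon^2\ge\frac12\E\int_t^\tau\zeta_s^2\,ds-2\epsilon^3$.
Hence $\E\int_t^\tau d_s^2\,ds\le C\epsilon$.
By It\^o's rule and the backward system, the deviation changes the moment vector by
\[
\vec\Delta=\E\int_t^\tau\Big(d_s\big(\vec m^I_x+\vec m^I_{xy}+b^I\vec m^I_{xx}\big)+\frac12d_s^2\,\vec m^I_{xx}+a(s)\chi_s\big(\vec m^{I^*}-\vec m^I\big)\Big)ds .
\]
By \eqref{eq:U}, $\langle\vec\lambda,\vec m^I_{xx}\rangle\le-\gamma_0$.
So the inner product of $\vec\lambda$ with the first two terms is at most $C_1\chi_s-\frac{\gamma_0}4d_s^2$, where $C_1$ does not depend on $(t,y,i)$ or on $a$.
Set $a(s)=1+4C_1/c(s)$ and $\bar a=a((t+T)/2)$.

Let $\sigma$ be the time of the first jump caused by the deviation.
Then
\[
\pi:=\PP(\sigma\le\tau)=\E\int_t^{\sigma\wedge\tau}a\chi\,ds\le\bar a\epsilon,\qquad\E\int_{\sigma\wedge\tau}^\tau a\chi\,ds\le\bar a\epsilon\,\pi .
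\]
Before $\sigma$, the regime lies in $\mathcal R(i)$.
So, by \eqref{eq:cycle}, $\langle\vec\lambda,\vec m^{I^*}-\vec m^I\rangle\le-c(t)+C\epsilon\le-c(t)/2$ there, provided that $\epsilon$ is small.
It follows that
\[
\langle\vec\lambda,\vec\Delta\rangle\le-\Big(\frac{c(t)}4-C\bar a\epsilon\Big)\pi-\frac{\gamma_0}4\E\int_t^\tau d_s^2\,ds .
\]
Let $\Theta=\pi+\E\int_t^\tau d_s^2\,ds\le(\bar a+C)\epsilon$.
If $\bar a\epsilon\le1$, then $|\vec\Delta|\le C\Theta$, because $|d|\le\chi+d^2$ and $a\ge1$.
For small $\epsilon$, the change in $J$ is thus at most
\[
\langle\vec\lambda,\vec\Delta\rangle+C|\vec\Delta|^2\le-\min\{c(t)/8,\gamma_0/4\}\,\Theta+C\Theta^2\le0 .
\]
Each requirement on $\epsilon$ is an upper bound by a positive nonincreasing function of $t$.
\end{proof}

The difficulty in \eqref{eq:cycle} is to punish the worst regime.
We use two regimes of nearly equal value, in each of which the current self dislikes a small chance of moving to the other.
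Such a pair cannot exist under expected utility.

\begin{theorem}\label{thm:memory}
Let the objective be \eqref{eq:L} with $L''\ge\gamma_0>0$.
For every $b\in\mathcal S$, there is a local strong equilibrium with $n+3$ regimes in which the control $b(t,Y_t)$ is used throughout unless some self deviates.
In particular, the CNEC of Example~\ref{ex:cnec} is implemented exactly, and the supremum of the time-zero values of local strong equilibria is at least the pre-committed value.
\end{theorem}

\begin{proof}
The regimes are $0,1,\ldots,n,+,-$.
Given a large constant $\bar b$ and a small $\delta\le1/(2n)$, set
\[
b^0=b,\qquad b^\pm=\bar b,\qquad b^j=\bar b-j\delta\quad(1\le j\le n).
\]
Let $(+)^*=-$, and let $i^*=+$ for every other $i$.
The only spontaneous jumps are from $\pm$ to $j\in\{1,\ldots,n\}$, at rates $r^\pm_j$ chosen below.
We use $v=T-t$ as the variable, and primes on functions of $v$ denote derivatives.

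From $x=0$, a constant control $\beta$ has the moment vector $\vec N_\beta=(\beta^kc_k(v))_{k\le n}$, where $c_k(v)=\E[(v+W_v)^k]$.
For $k\ge1$, $c_k$ is a polynomial of degree $k$ with nonnegative coefficients and no constant term.
Hence, for $v>0$,
\begin{equation}\label{eq:ck}
0<c_k\le Cv,\qquad c_k'=kc_{k-1}+\tbinom k2c_{k-2}\le kc_k/v .
\end{equation}
Write $\vec M^\pm(v)$ for $\vec m^\pm(t,0,y)$, which does not depend on $y$.

\emph{Step 1: choice of $\bar b$.}
Let $\vec\lambda=\nabla\Phi(\vec m^0(t,0,y))$.
Since $b$ is bounded, $|\vec\lambda|\le C$ and $|\vec m^0(t,0,y')|\le Cv$, where $C$ does not depend on $\bar b$.
From regime $+$, the terminal state is normal given the path of the regime.
So its mean lies in $[0,\bar bv]$ and its second moment is at least $(\bar b-1)^2v$.
The local utility satisfies $U(z)\le\lambda_1z-\frac{\gamma_0}2z^2$, and therefore
\[
\langle\vec\lambda,\vec M^+-\vec m^0(t,0,y')\rangle\le\Big(C\bar b+C-\frac{\gamma_0}2(\bar b-1)^2\Big)v .
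\]
Fix $\bar b\ge1+2/\gamma_0$ so large that the right-hand side is at most $-v$.
This is \eqref{eq:cycle} for $i=j=0$.

\emph{Step 2: choice of $\delta$.}
We have $\Phi(\vec N_\beta)=\beta v-\E[L(\beta W_v)]$.
Gaussian integration by parts gives, at $\beta=\bar b$,
\[
\langle\nabla\Phi(\vec N_\beta),\partial_\beta\vec N_\beta\rangle=v-\bar bv\,\E[L''(\bar bW_v)]\le-v .
\]
Let $\mathbf B(v)$ be the matrix with columns $\vec N_{b^j}-\vec N_{\bar b}$, $1\le j\le n$.
In Step 4 we will arrange that
\begin{equation}\label{eq:M}
\vec M^\pm=\vec N_{\bar b}+\mathbf B\vec\omega^\pm,\qquad\textstyle\sum_j|\omega^\pm_j|\le\delta .
\end{equation}
Then $\vec M^+-\vec N_{b^j}=j\delta\,\partial_\beta\vec N_\beta|_{\beta=\bar b}+O(\delta^2v)$.
Moreover, the moment vector of every regime $i\ne0$ is within $O(\delta)$ of $\vec N_{\bar b}$.
So the left-hand side of \eqref{eq:cycle} is at most $-\delta v+C\delta^2v$ for all $i\ne0$ and $1\le j\le n$.
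Fix $\delta$ so that this is at most $-\delta v/2$.

\emph{Step 3: a direction in which mixing is disliked.}
Regard $\vec m\in\R^n$ as the linear functional on $\mathcal P_n$ with $\vec m[1]=1$ and $\vec m[z^k]=m_k$.
Regard a direction $\vec e$ in the same way, but with $\vec e\,[1]=0$.
Put $\hat L=L(\cdot-m_1)$, and define $\vec e=\vec e(\vec m)$ by
\[
\vec e\,[z]=1,\qquad\vec e\,[z^k]=0\ \ (2\le k\le n-2),\qquad\vec e\,[\hat L']=\vec m[\hat L''],\qquad\vec e\,[\hat L]=1+\vec m[\hat L'].
\]
For $n=2$, the third equation follows from the first.
The system is triangular with constant nonzero diagonal, so $\vec e$ is a polynomial function of $\vec m$.
From $\Phi(\vec m+s\vec e\,)=m_1+s-(\vec m+s\vec e\,)[\hat L(\cdot-s)]$ we obtain
\begin{equation}\label{eq:dir}
\frac d{ds}\Phi(\vec m+s\vec e\,)\Big|_{s=0}=0,\qquad\frac{d^2}{ds^2}\Phi(\vec m+s\vec e\,)\Big|_{s=0}=2\vec e\,[\hat L']-\vec m[\hat L'']=\vec m[\hat L''].
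\end{equation}
The last quantity is at least $\gamma_0$ if $\vec m$ is the moment vector of a probability law.

\emph{Step 4: choice of the rates.}
We have $\mathbf B=\operatorname{diag}(c_k)\mathbf B_0$, where $\mathbf B_0=((b^j)^k-\bar b^k)_{k,j}$.
The matrix $\mathbf B_0$ is invertible, since $\bar b,b^1,\ldots,b^n$ are distinct.
With positive constants $\alpha_0,\beta_0$ and an integer $\ell\ge2$, define
\begin{gather*}
\alpha=\alpha_0(v/T)^\ell,\qquad\beta=\beta_0c_1\cdots c_n,\qquad\vec M=\vec N_{\bar b}+\alpha\mathbf B\one,\\
\vec w=\beta\,\mathbf B^{-1}\vec e(\vec M),\qquad\vec\omega^\pm=\alpha(\one\pm\vec w),
\end{gather*}
where $\one=(1,\ldots,1)$.
The matrix $\beta\mathbf B^{-1}$ is polynomial in $v$.
As long as $\alpha\le1$ and $\alpha'\le1$, the functions $\vec w$ and $\vec w\,'$ are therefore bounded by $C\beta_0$, uniformly in $(\alpha_0,\ell)$.
Fix $\beta_0$ so that $|w_j|\le\frac12$ for all $j$.

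By the backward equation, $\vec E=\vec M^\pm-\vec N_{\bar b}$ is the unique solution of
\[
\vec E'=\mathbf A\vec E+\mathbf B\vec r^{\,\pm}-\langle\one,\vec r^{\,\pm}\rangle\vec E,\qquad\vec E(0)=0,
\]
where $(\mathbf A\vec E)_k=k\bar bE_{k-1}+\binom k2\bar b^2E_{k-2}$ and $E_k=0$ for $k\le0$.
Substitution shows that $\vec E=\mathbf B\vec\omega^\pm$ solves this equation if
\[
\vec r^{\,\pm}=\vec q^{\,\pm}+\frac{\langle\one,\vec q^{\,\pm}\rangle}{1-\langle\one,\vec\omega^\pm\rangle}\,\vec\omega^\pm,\qquad
\vec q^{\,\pm}:=(\vec\omega^\pm)'+\mathbf B^{-1}(\mathbf B'-\mathbf A\mathbf B)\vec\omega^\pm .
\]
By \eqref{eq:ck}, $\mathbf B^{-1}(\mathbf B'-\mathbf A\mathbf B)=O(1/v)$.
So every coordinate of $\vec q^{\,\pm}$ lies between $(\ell/2-C)\alpha/v$ and $(3\ell/2+C)\alpha/v$.
Fix $\ell>2C$.
Then take $\alpha_0$ so small that $\alpha'\le1$ and $2n\alpha\le\delta$.
The rates are now nonnegative, bounded and continuous, and \eqref{eq:M} holds.

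By construction, $\vec M^\pm=\vec M\pm\alpha\beta\,\vec e(\vec M)$, and $\vec M$ is the moment vector of a mixture of normal laws.
Hence \eqref{eq:dir} gives
\[
\langle\nabla\Phi(\vec M^\pm),\vec M^\mp-\vec M^\pm\rangle\le-2\gamma_0(\alpha\beta)^2+C(\alpha\beta)^3\le-\gamma_0(\alpha\beta)^2,
\]
after decreasing $\alpha_0$ if necessary.
These are the remaining cases of \eqref{eq:cycle}, and Lemma~\ref{lem:verif} applies.

Finally, the CNEC belongs to $\mathcal S$.
The variable $g^*(Y_T)$ is an $L^n$-limit of claims $g(Y_T)$ with price $x_0$, where $g$ is smooth and constant outside a compact set.
Their hedging controls belong to $\mathcal S$, and $J$ is continuous on $L^n$.
\end{proof}

\begin{remark}[expected utility]
Suppose instead that $J=\E[V(X_T)]$ for a fixed polynomial $V$.
Then every local strong equilibrium is optimal among bounded controls.
To see this, fix a bounded control and $T'<T$.
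Cut $[0,T']$ at the successive times at which either the time or the state has moved by $\epsilon(T')$.
There are a.s.\ finitely many pieces, and on each of them the control is an allowed deviation.
Iterating the equilibrium inequality shows that the equilibrium value is at least the value of using this control until $T'$ and the strategy afterwards.
All controls involved are bounded, so we may let $T'\uparrow T$.
Thus Theorem~\ref{thm:memory} depends on the nonlinearity of the objective in the law.
\end{remark}

\section{Concluding remarks}\label{sec:end}

For the linear model with the objective \eqref{eq:L}, a regular path-independent outcome can be protected against every admissible deviation that ends before the horizon exactly when it is essentially bounded on one side.
The pre-committed optimum satisfies this condition, while the outcome of the CNEC cannot be protected in this way.
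Implementing the pre-committed optimum requires a feedback that is singular at the horizon.
With a uniformly convex penalty, finite memory and public randomization, bounded controls sustain every price feedback in $\mathcal S$ against local deviations.
In both settings, the absence of profitable deviations does not single out the CNEC.

We have proved the necessary condition only for the global notion.
Whether it persists for feedbacks without memory when only short deviations are allowed is left open, as is the extension to nonlinear state equations.

\begin{thebibliography}{99}

\bibitem[Abreu(1988)]{Abreu}
Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56, 383--396.

\bibitem[Basak and Chabakauri(2010)]{BC}
Basak, S., \& Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.}, 23, 2970--3016.

\bibitem[Bernheim et~al.(2015)]{BRY}
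Bernheim, B. D., Ray, D., \& Yeltekin, \c S. (2015). Poverty and self-control. \emph{Econometrica}, 83, 1877--1911.

\bibitem[Bj\"ork et~al.(2017)]{BKM}
Bj\"ork, T., Khapko, M., \& Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21, 331--360.

\bibitem[Christensen and Lindensj\"o(2018)]{CL}
Christensen, S., \& Lindensj\"o, K. (2018). On finding equilibrium stopping times for time-inconsistent Markovian problems. \emph{SIAM J. Control Optim.}, 56, 4228--4255.

\bibitem[Cox and Huang(1989)]{CoxHuang}
Cox, J. C., \& Huang, C.-F. (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{J. Econ. Theory}, 49, 33--83.

\bibitem[Desmettre(2026)]{Desmettre}
Desmettre, S. (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.

\bibitem[Dong et~al.(2026)]{DWZ}
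Dong, J., Wang, Z., \& Zhou, Z. (2026). Weak $\tilde\varepsilon$-equilibria for time-inconsistent control in continuous-time. arXiv:2612.36342.

\bibitem[Dvoretzky et~al.(1951)]{DWW}
Dvoretzky, A., Wald, A., \& Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1, 59--74.

\bibitem[F\"ollmer and Leukert(1999)]{FL}
F\"ollmer, H., \& Leukert, P. (1999). Quantile hedging. \emph{Finance Stoch.}, 3, 251--273.

\bibitem[Fudenberg and Levine(1983)]{FudLev}
Fudenberg, D., \& Levine, D. (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{J. Econ. Theory}, 31, 251--268.

\bibitem[He and Jiang(2021)]{HeJiang}
He, X. D., \& Jiang, Z. L. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.}, 59, 3860--3886.

\bibitem[He and Zhou(2021)]{HeZhou}
He, X. D., \& Zhou, X. Y. (2021). Who are I: Time inconsistency and intrapersonal conflict and reconciliation. arXiv:2105.01829.

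\bibitem[Huang and Zhou(2021)]{HuangZhou}
Huang, Y.-J., \& Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Math. Oper. Res.}, 46, 428--451.

\bibitem[Kamada and Kandori(2020)]{KK}
Kamada, Y., \& Kandori, M. (2020). Revision games. \emph{Econometrica}, 88, 1599--1630.

\bibitem[Karnam et~al.(2017)]{KMZ}
Karnam, C., Ma, J., \& Zhang, J. (2017). Dynamic approaches for some time-inconsistent optimization problems. \emph{Ann. Appl. Probab.}, 27, 3435--3477.

\bibitem[Lucas and Stokey(1983)]{LucasStokey}
Lucas, R. E., \& Stokey, N. L. (1983). Optimal fiscal and monetary policy in an economy without capital. \emph{J. Monet. Econ.}, 12, 55--93.

\bibitem[Machina(1982)]{Machina}
Machina, M. J. (1982). ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50, 277--323.

\bibitem[Simon and Stinchcombe(1989)]{SS}
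Simon, L. K., \& Stinchcombe, M. B. (1989). Extensive form games in continuous time: Pure strategies. \emph{Econometrica}, 57, 1171--1214.

\bibitem[Strotz(1955)]{Strotz}
Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23, 165--180.

\bibitem[Wang(2025)]{Wang}
Wang, Y. (2025). Closed-loop strong equilibria for time-inconsistent control problems with higher-order moments. arXiv:2508.10181.

\bibitem[Wang et~al.(2025)]{WangEtAl}
Wang, Y., Liu, J., Bensoussan, A., Yiu, K.-F. C., \& Wei, J. (2025). On stochastic control problems with higher-order moments. \emph{SIAM J. Control Optim.}, 63, 1560--1589.

\bibitem[Zhou and Li(2000)]{ZhouLi}
Zhou, X. Y., \& Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. \emph{Appl. Math. Optim.}, 42, 19--33.

\end{thebibliography}

\end{document}
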